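# Random-Lasso Privacy-Preserving Empirical Risk Minimization with Budget Recycling and Near-Optimal Risk for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu proposed making empirical risk minimization private through a lasso penalty with random weights, and recycling unused privacy budget. We ask how many variables such a penalty selects on a given design matrix, and how far recycling can then lower the risk. For a suitably built random lasso, both answers are determined by the Kolmogorov widths of the predictors. Consider smooth generalized linear losses over the $\ell_1$ ball, with $n$ records and $p$ bounded predictors. Suppose all predictors lie within root-mean-square distance $\beta_r$ of some $r$-dimensional subspace. Up to logarithmic factors, our algorithm has excess empirical risk
$$\min_{r\ge0}\Big\{\frac{\sqrt{r+1}}{n\epsilon}+\Big(\frac{\beta_r}{n\epsilon}\Big)^{2/3}\Big\}\ \text{ under }(\epsilon,\delta)\text{-DP},\qquad \min_{r\ge0}\Big\{\frac{r+1}{n\epsilon}+\frac{\beta_r}{\sqrt{n\epsilon}}\Big\}\ \text{ under }\epsilon\text{-DP}.$$
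It is told nothing about the design and is private on all inputs. The term $r=0$ recovers the known rates of private Frank–Wolfe, and the other terms improve them polynomially on correlated designs. For every design we prove a lower bound that matches up to logarithms, over the data sets obtained by shrinking that design and appending a few rows.

**keywords**: differential privacy, empirical risk minimization, Kolmogorov width, objective perturbation, privacy budget recycling, random lasso

## 1 Introduction

### 1.1 Background

Objective perturbation achieves differential privacy (DP) in empirical risk minimization (ERM) by adding a random linear term and a strongly convex term to the loss [7, 13]. Li and Liu [14] suggested two changes. For variable selection, they replace the linear term by $b^T|\theta|$, a lasso penalty with random weights $b$. They also retrieve budget that a fit turns out not to need and spend it on a new fit with less noise. They do not bound the number of selected variables, and their retrieval recovers only the share of the budget set aside for a Jacobian.

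The two ideas together raise a question. *On a given design, how many variables does a random lasso select, and how small can the risk be made by recycling the budget that the other variables did not use?*

### 1.2 Related Work

The benchmark for ERM over the $\ell_1$ ball is the private Frank–Wolfe method of Talwar, Thakurta and Zhang [23]. Its excess risk is $\tilde O((n\epsilon)^{-2/3})$, and they prove a nearly matching lower bound on one family of designs. The corresponding rate under $\epsilon$-DP is $\tilde O((n\epsilon)^{-1/2})$; see [2], which also treats population risk. These guarantees do not improve when the predictors are correlated.

Bounds that depend on the rank are known in Euclidean geometry [22, 1]. They scale with $\|x\|_2$, which here costs a factor $\sqrt p$. Fast rates with logarithmic dependence on $p$ are known under strong convexity [18] or in well-conditioned sparse models [6]. Recent studies of the private lasso [10, 21] also work in sparse linear models. We know of no earlier bound over the $\ell_1$ ball that is polylogarithmic in $p$ and beats the exponents above without a lower bound on curvature.

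We borrow several ideas. Random lasso weights appear in stability selection [19]. Changing variables through the optimality conditions is standard in objective perturbation [7] and selective inference [11]. Lemma 1 extends the Gumbel-max identity and the density formula of [17]. Paying only for the items returned is familiar from private top-$k$ selection [9]. That a generalized linear loss has a fixed gradient direction is exploited in [20]. Our stopping rule uses the random pass probability of [8], which follows [16].

Without privacy, the sparsity needed for a given dictionary has been tied to metric entropy, from above by greedy algorithms [15] and from below by counting [24]. Our lower bound reduces to fingerprinting [5, 4].

### 1.3 Our Contributions

First, we bound the number of variables selected by a random lasso in terms of the widths of the design, with an exponential tail and no further assumption (Theorem 2). The bound is optimal up to logarithms for every design (Proposition 9).

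Second, we turn it into a private algorithm with the rates in the abstract (Theorems 4 and 5, Corollary 6). On a design of rank $r$, for example, the risk is $\tilde O(\sqrt r/(n\epsilon))$, with only logarithmic dependence on $p$.

Third, we show that these rates are optimal up to logarithms around every design, even against algorithms that know the design (Theorem 8). The rate $(n\epsilon)^{-2/3}$ is thus the worst case of a formula that covers all designs.

## 2 Preliminaries

**Definition 1 (DP).** Two data sets are neighbors if one is obtained from the other by adding a record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in O)\le e^\epsilon\Pr(\mathcal A(D')\in O)+\delta$ for all neighbors $D,D'$, in either order, and all events $O$. The case $\delta=0$ is $\epsilon$-DP.

Throughout, $0<\epsilon\le1$ and $0\le\delta<1$. The letters $C$ and $c_0$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(2p)$, $\log(3+n\epsilon)$ and, when $\delta>0$, $\log(2/\delta)$.

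**Assumption 1.** A record is a pair $(x,l)$ with $x\in[-1,1]^p$. The loss $l:[-1,1]\to\mathbb R$ is convex and twice continuously differentiable, with $|l'|\le1$ and $l''\le1$.

The outcome is absorbed into $l$. Logistic loss qualifies, as does the *square loss* $l(u)=(y-u)^2/4$ with $|y|\le1$. For $D=\{(x_i,l_i)\}_{i\le n}$, put
$$L_D(\theta)=\sum_{i=1}^n l_i(x_i^T\theta),\qquad \Theta=\{\theta:\|\theta\|_1\le1\},\qquad \mathcal E_D(\theta)=L_D(\theta)-\min_\Theta L_D .$$
The excess empirical risk is $\mathcal E_D/n$. The design $X$ has rows $x_i^T$ and columns $X_1,\dots,X_p\in\mathbb R^n$.

**Definition 2 (widths and effective dimension).** For integers $r\ge0$, the squared Kolmogorov width of the predictors is
$$W_r=W_r(X)=\min_{\dim V\le r}\ \max_{j\le p}\ \operatorname{dist}(X_j,V)^2,$$
where $V$ ranges over subspaces of $\mathbb R^n$. Set $a=1$ if $\delta=0$ and $a=1/2$ if $\delta>0$. The effective dimension is
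$$\kappa=\kappa(X)=\min\{r\ge1:\ \epsilon W_r\le r^{1+a}\}.$$

The widths are nonincreasing, $W_0\le n$, and $\kappa\le\max\{1,\operatorname{rank}X\}\le p$.

We do not use the privacy theorem of [14], because their estimator with weights truncated at zero is not $\epsilon$-DP. To see this, minimize $L_D(\theta)+(\Lambda+b)\theta+\Lambda_0\theta^2$ over $[0,1]$, with $b$ half-Laplace. The minimizer is almost surely zero if $-L_D'(0)\le\Lambda$, and is nonzero with positive probability otherwise. Adding records one at a time crosses this boundary. The construction below avoids the problem, since the multiplier of a constraint supplies a threshold that moves with the noise.

## 3 Random-Lasso Privacy-Preserving ERM

### 3.1 Random Lasso Term and Bridge Regularizer

Split each coefficient by sign. Let $\Delta$ be the probability simplex in $\mathbb R^{2p}$ and put $\theta_j(w)=w_j-w_{p+j}$, so that $\theta(\Delta)=\Theta$. Draw independent standard exponentials $Z_1,\dots,Z_{2p}$. The *random lasso at scale* $\sigma>0$ is
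$$\hat w=\arg\min_{w\in\Delta}\Big\{L_D(\theta(w))+\sum_jb_jw_j+\sigma\psi(w)\Big\},\qquad b_j=\sigma\log\frac{Z_j}{\min_iZ_i},\qquad \psi(w)=\frac43\sum_jw_j^{3/2}.\tag{1}$$
The weights are nonnegative, so the middle term is the penalty $b^T|w|$ of [14]. Let $K$ be the number of nonzero entries of $\hat w$. Then $\theta(\hat w)$ uses at most $K$ variables.

The bridge term $\psi$ replaces the usual ridge term. It is at most $4/3$ on $\Delta$, and its slope at zero vanishes. Its curvature $w_j^{-1/2}$ is still enough to control the Jacobian.

The law of $\hat w$ is explicit. Let $F=G+c\psi$, with $c>0$ and $G$ convex and twice continuously differentiable. For $w\in\Delta$ with support $S$, let $A_F(w)$ be the Hessian of $F$ as a form on $T_S=\{v\in\mathbb R^S:\sum_jv_j=0\}$. Its determinant is $1$ when $|S|=1$. Put $\pi_j^F(w)=e^{-\partial_jF(w)}/\sum_{i\le2p}e^{-\partial_iF(w)}$.

**Lemma 1 (law of the fit).** *There is a measure $\nu$ on $\Delta$, independent of $F$, with respect to which $\arg\min_{\Delta}\{F(w)+\sum_jw_j\log Z_j\}$ has density*
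$$f_F(w)=\det A_F(w)\prod_{j\in S}\pi^F_j(w).$$

The fit (1) is the case $F=L_D(\theta(w))/\sigma+\psi(w)$, since a common shift of the weights has no effect on $\Delta$. Proofs of all results are in the supplementary materials.

### 3.2 Number of Selected Variables

**Theorem 2 (sparsity).** *Under Assumption 1, for every data set, every $\sigma>0$ and every $r\ge0$,*
$$\mathbb E\,e^{K/6}\le\exp\big(r+2W_r/\sigma+7\big).$$
*In particular, $\mathbb EK\le 60\,k(\sigma)$, where $k(\sigma)=\min\{k\ge1:W_k\le k\sigma\}$.*

The proof compares (1) with a more heavily regularized problem. On a large support, the design has little curvature in many directions, so the added regularizer multiplies the density by a factor exponential in $K$. Both densities integrate to one, and so large supports must be rare.

### 3.3 Privacy Budget Recycling

The noise needed to release a fit depends on its size. Write $f_D$ for the density of (1).

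**Lemma 3.** *Let $k\ge1$ and $0<\eta\le1$. Suppose either that $\gamma=0$ and $\sigma\ge3k/\eta$, or that $0<\gamma\le1/2$ and $\sigma\ge3\sqrt{k\log(2/\gamma)}/\eta$. Then all neighbors $D,D'$ satisfy*
$$\int_{\{K\le k\}}(f_D-e^\eta f_{D'})_+\,d\nu\le\gamma .$$

Less noise permits fewer variables, while Theorem 2 guarantees few variables only when the noise is large enough. The balance point depends on the private design. The algorithm searches for it, offering the same budget to each round until a fit is accepted.

> **Algorithm 1 (random lasso with budget recycling).**
> Set $\sigma_k=12k/\epsilon$ if $\delta=0$, and $\sigma_k=12\sqrt{k\log(16k^2/\delta)}/\epsilon$ if $\delta>0$.
> 1. Draw $\rho\in(0,1)$ once, from the density $2\rho$.
> 2. For $k=1,2,\dots$, skip round $k$ with probability $1-\rho$. Otherwise solve (1) at scale $\sigma_k$ with fresh weights.
> 3. At the first round whose fit has $K\le k$, return $N=k$ and $\hat\theta=\theta(\hat w)$.

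The algorithm stops almost surely, because $K\le2p$.

### 3.4 Guarantees of DP

**Theorem 4 (DP guarantees).** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP.*

## 4 Utility Analysis

### 4.1 Excess Risk Bound

**Theorem 5 (excess risk bound).** *On every data set satisfying Assumption 1, Algorithm 1 has $\mathbb EN\le59\kappa$ and*
$$\mathbb E\,\mathcal E_D(\hat\theta)\le \frac{C\log(2p)}{\epsilon}\times\begin{cases}\kappa,&\delta=0,\\ \sqrt{\kappa\log(2\kappa/\delta)},&\delta>0.\end{cases}$$

The round $N$ bounds both the number of convex programs solved and the number of variables in $\hat\theta$.

For every $r\ge0$, Definition 2 gives $\kappa\le\max\{1,r,\lceil(\epsilon W_r)^{1/(1+a)}\rceil\}$. Substituting this into Theorem 5 yields the rates in the abstract.

**Corollary 6.** *With $\beta_r=\sqrt{W_r/n}$, the expected excess empirical risk of Algorithm 1 is*
$$\tilde O\Big(\min_{r\ge0}\Big\{\frac{\sqrt{r+1}}{n\epsilon}+\Big(\frac{\beta_r}{n\epsilon}\Big)^{2/3}\Big\}\Big)\ \text{ if }\delta>0,\qquad O\Big(\log(2p)\min_{r\ge0}\Big\{\frac{r+1}{n\epsilon}+\frac{\beta_r}{\sqrt{n\epsilon}}\Big\}\Big)\ \text{ if }\delta=0.$$

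### 4.2 Optimality for Every Design

A constant algorithm is perfect on any single data set, so optimality must refer to a class. Let $\mathcal C(X)$ consist of the square-loss data sets whose design is $cX$, for some $c\in[0,1]$, together with at most $\kappa^a/\epsilon$ further rows from $[-1,1]^p$.

Shrinking $X$ amounts to keeping it and flattening the losses, as Assumption 1 allows. The number of appended rows, divided by $n$, is the rate $\kappa^a/(n\epsilon)$ itself.

The lower bounds rest on a geometric fact. The set of fitted values $X\Theta$ contains a Euclidean ball of large dimension, and every predictor has a short projection on the span of that ball.

**Lemma 7.** *Let $k\ge1$, $W_k>0$ and $h_k=\lceil\log_2(72n/W_k)\rceil$. There are a number $v\ge W_k/6$ and a subspace $E\subset\mathbb R^n$ of dimension $q\in[k/(6h_k),2k]$ such that*

*(i) $\|\Pi_EX_j\|_2^2\le8v$ for all $j$, where $\Pi_E$ is the orthogonal projection on $E$;*

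*(ii) every $u\in E$ with $\|u\|_2^2\le v/(2k)$ belongs to $X\Theta$.*

**Theorem 8 (optimal risk).** *Let $X\in[-1,1]^{n\times p}$ and $\delta\le\epsilon/(10\sqrt n)$. Every $(\epsilon,\delta)$-DP algorithm with outputs in $\Theta$, even one built with knowledge of $X$, satisfies*
$$\sup_{D\in\mathcal C(X)}\mathbb E\,\mathcal E_D(\hat\theta)\ \ge\ \frac{c_0\,\kappa^a}{\epsilon\,\log^{a+1/2}(3+n\epsilon)\sqrt{\log(4p)}}.$$
*For Algorithm 1 this supremum is $\tilde O(\kappa^a/\epsilon)$.*

The same lemma shows that Theorem 2 is sharp, even for non-private estimators.

**Proposition 9 (optimal sparsity).** *Suppose $k=k(\sigma)-1\ge1$. There is a square-loss data set with design $X$ on which every $\theta\in\Theta$ with $\mathcal E_D(\theta)\le\sigma/192$ has at least $k/(48h_k\log(9p))$ nonzero entries.*

The fit (1) has expected excess loss $O(\sigma\log(2p))$, as shown in Sec S.5. Also $k(\sigma/t)\le tk(\sigma)$ for integers $t\ge1$. So at any prescribed accuracy, the random lasso selects only a polylogarithmic factor more variables than the design can require.

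## 5 Examples

Table 1 evaluates Corollary 6. The same algorithm attains every row.

**Table 1.** Excess empirical risk up to logarithms, for $n\epsilon\ge1$ and $r\ge1$.

| design | $(\epsilon,\delta)$-DP | $\epsilon$-DP |
|---|---|---|
| arbitrary (known rates [23, 2]) | $(n\epsilon)^{-2/3}$ | $(n\epsilon)^{-1/2}$ |
| rank $r$ | $\sqrt r/(n\epsilon)$ | $r/(n\epsilon)$ |
| $r$ factors, residuals of root mean square $\le\beta$ | $\sqrt r/(n\epsilon)+(\beta/(n\epsilon))^{2/3}$ | $r/(n\epsilon)+\beta/\sqrt{n\epsilon}$ |
| $W_r=O(nr^{-2s})$ | $(n\epsilon)^{-\frac{2+4s}{3+4s}}$ | $(n\epsilon)^{-\frac{1+2s}{2+2s}}$ |
| 0/1 predictors of fixed VC dimension $d$ | $(n\epsilon)^{-\frac{2d+2}{3d+2}}$ | $(n\epsilon)^{-\frac{d+1}{2d+1}}$ |

The last row uses Haussler's theorem [12]: a set system of VC dimension $d$ has a cover of radius $t$ in normalized Hamming distance by at most $e(d+1)(2e/t)^d$ members. This gives $W_r=O_d(nr^{-1/d})$. Only the VC dimension on the observed records matters.

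At the other extreme, an $n\times n$ Hadamard design has $W_r\ge n-r$. Then $\kappa$ is of order $(n\epsilon)^{1/(1+a)}$, and Theorem 8 recovers the worst-case exponents.

## 6 Discussion

Up to logarithms, one number $\kappa$ computed from the design governs both the size of the released model and the cost of privacy. Recycling lets one algorithm attain this cost for all designs at once.

The results have three limits. The bounds differ by logarithmic factors, and on worst-case designs our power of $\log p$ is slightly larger than that of well-tuned Frank–Wolfe. As in [7, 13], we assume exact solutions of the convex programs; we have neither analyzed finite precision nor run experiments. Finally, a lower bound on the curvature of the loss can permit faster rates, and we do not characterize that case.

---

# Supplementary Materials

Unmarked norms are Euclidean. We write $\bar x=(x,-x)$ and $\bar X=(X,-X)$, so that $x^T\theta(w)=\bar x^Tw$. The columns of $\bar X$ have the same widths as those of $X$. The Hessian form of $\psi$ is $A_\psi[v]=\sum_{j\in S}v_j^2/\sqrt{w_j}$, and $\sum_{j\in S}\sqrt{w_j}\le\sqrt K$ for $K=|S|$.

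## S.1 Proof of Lemma 1

The variable $g_j=\log Z_j$ has density $e^{t-e^t}$ and upper tail $e^{-e^t}$. The objective is strictly convex. A point $w$ with support $S$ is its minimizer if and only if, for some $\lambda\in\mathbb R$,
$$g_j=\lambda-\partial_jF(w)\quad(j\in S),\qquad g_j\ge\lambda-\partial_jF(w)\quad(j\notin S).$$

Fix $S$ and consider the map $(w,\lambda)\mapsto(\lambda-\partial_jF(w))_{j\in S}$, with $w$ in the relative interior of the face $S$. It is continuously differentiable. It is injective, because $g_S$ determines $w$ as the unique minimizer on that face, and then determines $\lambda$.

Decompose $\mathbb R^S$ into $T_S$ and the line spanned by $\mathbf 1/\sqrt K$. The derivative of the map is then block triangular, with diagonal blocks $-A_F(w)$ and $\sqrt K$. Put $\Omega=\sum_{j\le2p}e^{-\partial_jF(w)}$. With respect to surface measure on the face, the density of the minimizer is
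$$\sqrt K\det A_F(w)\int_{\mathbb R}\prod_{j\in S}e^{\lambda-\partial_jF(w)}\;e^{-\Omega e^\lambda}\,d\lambda=\sqrt K\,(K-1)!\,\det A_F(w)\prod_{j\in S}\pi_j^F(w).$$
Take $\nu$ to be $\sqrt K\,(K-1)!$ times surface measure on each face, with unit mass at each vertex. ∎

## S.2 Proof of Theorem 2

Let $F=L_D(\theta(w))/\sigma+\psi$ and $t=2W_r/\sigma$, and put $F^+=F+\psi+t\|w\|^2/2$. We bound $f_{F^+}/f_F$ from below at each $w$.

We have $\partial_jF^+-\partial_jF=2\sqrt{w_j}+tw_j\ge0$ for all $j$. The denominator of $\pi^{F^+}$ is therefore at most that of $\pi^F$, and
$$\prod_{j\in S}\pi_j^{F^+}/\pi_j^F\ \ge\ e^{-2\sqrt K-t}.\tag{2}$$

For the determinants, write $A_F=H+A_\psi$, where $0\le H[v]\le\|\bar X_Sv\|^2/\sigma$. Then $A_{F^+}=H+2A_\psi+tI$.

Let $\Pi$ project on a subspace attaining $W_r$, and put $Y=(I-\Pi)\bar X_S$. Since $\operatorname{tr}Y^TY\le KW_r$, at most $K/2$ eigenvalues of $Y^TY$ exceed $2W_r$. Intersect the span of the remaining eigenvectors with $T_S$ and with the kernel of $\Pi\bar X_S$. This gives a subspace of dimension at least $K/2-r-1$ on which $H\le tI$, and hence $A_{F^+}\ge2A_F$.

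Moreover $A_{F^+}\ge A_F$ on all of $T_S$. The Courant–Fischer theorem, applied to $A_F^{-1/2}A_{F^+}A_F^{-1/2}$, gives
$$\det A_{F^+}\ge2^{K/2-r-1}\det A_F.\tag{3}$$

By Lemma 1, (2) and (3),
$$1=\int f_{F^+}\,d\nu\ \ge\ \mathbb E\big[2^{K/2-r-1}e^{-2\sqrt K-t}\big].$$
Since $2\sqrt K\le K/6+6$ and $\frac12\log2>\frac13$, we obtain $\mathbb Ee^{K/6}\le2^{r+1}e^{t+6}\le e^{r+t+7}$. Taking $r=k(\sigma)$ and using Jensen's inequality gives $\mathbb EK\le18k(\sigma)+42\le60k(\sigma)$. ∎

## S.3 Proof of Lemma 3

Let $F$ and $F'$ correspond to $D$ and $D'$, so that $F'=F\pm l(\bar x^Tw)/\sigma$ for one record $(x,l)$.

*Determinants.* The larger of the two Hessians is the smaller plus a rank-one form bounded by $(\bar x^Tv)^2/\sigma$. The smaller dominates $A_\psi$. By Cauchy–Schwarz, $(\bar x^Tv)^2\le\sqrt K\,A_\psi[v]$. Hence
$$\big|\log(\det A_{F'}/\det A_F)\big|\le\sqrt K/\sigma.\tag{4}$$

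*Linear tilts.* At a point $w$, put $\pi=\pi^F(w)$, $m=\pi^T\bar x$ and $U=\sum_{j\in S}(\bar x_j-m)$. Adding $t\bar x$ to the gradient multiplies $\prod_{j\in S}\pi_j$ by
$$\Phi_w(t)=e^{-tU-K\chi_w(t)},\qquad \chi_w(t)=\log\sum_{j\le2p}\pi_je^{-t(\bar x_j-m)}.$$
Jensen's inequality and Hoeffding's lemma give $0\le\chi_w(t)\le t^2/2$. Also each $\pi_j$ changes by a factor of at most $e^{2|t|}$. Thus
$$|\log\Phi_w(t)|\le\min\{2K|t|,\ |tU|+Kt^2/2\}.\tag{5}$$

For fixed $t$, Lemma 1 applied to $F+t\bar x^Tw$ shows that $f_F(w)\Phi_w(t)$ is a probability density. So under $D$ we have $\mathbb Ee^{-tU-Kt^2/2}\le1$ for all real $t$. For $\gamma>0$, the Chernoff bound gives
$$\Pr\big(K\le k,\ |U|>\sqrt{2k\log(2/\gamma)}\big)\le\gamma.\tag{6}$$

*Conclusion.* At each $w$, $\nabla F'=\nabla F+t\bar x$ for some $t=t(w)$ with $|t|\le1/\sigma$. Therefore $f_{F'}/f_F=\Phi_w(t)\det A_{F'}/\det A_F$.

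Suppose $K\le k$. In the first case of the lemma, (4) and (5) give $|\log(f_{F'}/f_F)|\le3k/\sigma\le\eta$. In the second case, outside the event in (6), they give
$$|\log(f_{F'}/f_F)|\le\frac{\sqrt{2k\log(2/\gamma)}+\sqrt k}{\sigma}+\frac{k}{2\sigma^2}\le\Big(\frac{\sqrt2+1}{3}+\frac1{18}\Big)\eta<\eta.$$
The claim follows in both cases. ∎

## S.4 Proof of Theorem 4

Fix neighbors $D,D'$. Put $\eta=\epsilon/4$ and $\gamma_k=\delta/(8k^2)$, so that Lemma 3 applies in round $k$. Let $g_k$ and $g_k'$ be the two densities at scale $\sigma_k$, multiplied by $1\{K\le k\}$. Define
$$\tilde g_k=\min\{g_k,e^\eta g_k'\},\qquad \tilde g_k'=\min\{g_k',e^\eta g_k\}.$$
Then $e^{-\eta}\tilde g_k'\le\tilde g_k\le e^\eta\tilde g_k'$. By Lemma 3, each truncation removes mass at most $\gamma_k$.

Modify the run on $D$ so that a passing fit $w$ in round $k$ is returned with probability $\tilde g_k(w)/g_k(w)$, and the run otherwise continues. Modify the run on $D'$ likewise. Each modified run can be coupled to agree with the original except with probability $\sum_k\gamma_k\le0.21\delta$.

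Let $\alpha_i=\int\tilde g_i\,d\nu$ and $\alpha'_i=\int\tilde g'_i\,d\nu$. The modified run on $D$ returns $(k,w)$ with density
$$\tilde g_k(w)\int_0^12\rho^2\prod_{i<k}(1-\rho\alpha_i)\,d\rho\ \le\ e^\eta\tilde g_k'(w)\int_0^12\rho^2\prod_{i<k}(1-e^{-\eta}\rho\alpha_i')\,d\rho .$$
Substituting $\rho'=e^{-\eta}\rho$ bounds the right side by $e^{4\eta}=e^\epsilon$ times the corresponding density for $D'$. Undoing the two couplings adds at most $(1+e^\epsilon)\,0.21\delta\le\delta$. ∎

## S.5 Proof of Theorem 5

*Stopping time.* Put $k_0=55\kappa$ and let $k\ge k_0$. Since $\sigma_k\ge12\kappa^a/\epsilon$, we have $2W_\kappa/\sigma_k\le\kappa/6$. Theorem 2 with $r=\kappa$ gives
$$\Pr(K>k)\le e^{-k/6+7\kappa/6+7}\le e^{-1}<1/2 .$$
Given $\rho$, the variable $(N-k_0)_+$ is therefore dominated by a geometric variable with mean $2/\rho$. As $\mathbb E(2/\rho)=4$, we get $\mathbb EN\le k_0+4\le59\kappa$.

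*One fit.* Draw the exponentials for all rounds in advance, and let $B_k=\log(\max_jZ_j/\min_jZ_j)$ in round $k$. Comparing $\hat w$ in (1) with a minimizer of the loss shows that the fit of round $k$ has excess loss at most $\sigma_k(B_k+4/3)$.

A union bound over pairs gives $\Pr(B_k>s)\le4p^2e^{-s}$. Hence $\mathbb EB_k\le\log(4p^2)+1$ and $\mathbb E\max_{k\le k_0}B_k\le\log(4p^2k_0)+1$.

*Early rounds.* The scales increase and $k_0\le55p$. So the event $N\le k_0$ contributes at most $C\sigma_{k_0}\log(2p)$ to the expected excess loss.

*Late rounds.* For $k>k_0$, let $Q_k$ be the event that a fit is computed in round $k$. It contains $\{N=k\}$, is independent of $B_k$, and satisfies $\Pr(Q_k)\le2\Pr(N=k)$. These rounds contribute at most
$$C\log(2p)\sum_{k>k_0}\sigma_k\Pr(N=k)\ \le\ C\log(2p)\,\sigma_{k_0}\,\mathbb EN/k_0,$$
because $\sigma_k/k$ is nonincreasing.

The total is $O(\sigma_{k_0}\log(2p))$, which is the stated bound. ∎

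## S.6 Proof of Lemma 7

For $S\subset\{1,\dots,p\}$ let $M_S=\sum_{j\in S}X_jX_j^T$. For $\mu>0$, choose a set $S_\mu$ maximizing $2^{-|S|}\det(I+M_S/\mu)$, and put $\tau_j=X_j^T(\mu I+M_{S_\mu})^{-1}X_j$.

Adding an index $j\notin S_\mu$ multiplies the determinant by $1+\tau_j$. Removing an index $j\in S_\mu$ multiplies it by $1-\tau_j>0$. Maximality therefore gives
$$\tau_j\le1\ \text{ for all }j,\qquad \tau_j\ge1/2\ \text{ for }j\in S_\mu.\tag{7}$$

By the first inequality, every column is within $\sqrt\mu$ of the span of the columns in $S_\mu$. So $|S_\mu|>k$ when $\mu=W_k/2$. By the second, and since $\tau_j\le n/\mu$, the set $S_\mu$ is empty when $\mu>2n$. Repeated doubling thus yields $\mu\ge W_k/2$ with $|S_\mu|>k\ge|S_{2\mu}|$.

Take $T\subset S_\mu$ with $|T|=k$. Since $M_T\preceq M_{S_\mu}$, (7) gives $\operatorname{tr}\big(M_T(\mu I+M_T)^{-1}\big)\ge k/2$. The matrix $M_T$ has at most $k$ nonzero eigenvalues. Each contributes at most $1$ to this trace, and at most $1/4$ if it is below $\mu/3$. So at least $k/3$ eigenvalues are at least $\mu/3$.

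Put $J=T\cup S_{2\mu}$, so that $|J|\le2k$. The matrix $M_J\succeq M_T$ also has at least $k/3$ eigenvalues of size at least $\mu/3$. Its trace is at most $2kn$, so at most $k/6$ eigenvalues reach $12n$. Hence at least $k/6$ lie in $[\mu/3,12n)$.

This range is covered by $h_k$ intervals $[v,2v)$ with $v\ge\mu/3\ge W_k/6$. One of them contains $q\ge k/(6h_k)$ eigenvalues. Let $E$ be the span of their eigenvectors. Then $q\le|J|\le2k$.

For (i), apply (7) at $2\mu$ and use $M_J\succeq M_{S_{2\mu}}$:
$$1\ \ge\ X_j^T(2\mu I+M_J)^{-1}X_j\ \ge\ \frac{\|\Pi_EX_j\|^2}{2\mu+2v}\ \ge\ \frac{\|\Pi_EX_j\|^2}{8v}.$$

For (ii), let $u\in E$. Take $\theta$ supported on $J$ with $\theta_J=X_J^TM_J^{+}u$, where $M_J^+$ is the pseudoinverse. Then $X\theta=u$ and $\|\theta\|_1^2\le2k\,u^TM_J^+u\le2k\|u\|^2/v$. ∎

## S.7 Proof of Theorem 8

*Upper bound.* A design $X'$ from $\mathcal C(X)$ has $W_r(X')\le W_r(X)+\kappa^a/\epsilon$, as one sees by padding an optimal subspace with zeros. Hence $\epsilon W_{\kappa+1}(X')\le\kappa^{1+a}+\kappa^a\le(\kappa+1)^{1+a}$. So $\kappa(X')\le\kappa+1$, and Theorem 5 applies.

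For the lower bound, let $\mathcal R$ be the supremum in the statement. In all data sets below, the rows of $cX$ have outcome $0$.

*Step 1: $\mathcal R\ge1/(100\epsilon)$.* Take $c=0$. On this data set, $\Pr(y\hat\theta_1\le0)\ge1/2$ for some $y\in\{\pm1\}$. Append $m=\lfloor1/\epsilon\rfloor$ records with outcome $y$ and with the first unit vector as predictor. By DP, the event now has probability at least $e^{-m\epsilon}/2-m\delta>0.08$. On the event, the excess loss is at least $m/4\ge1/(8\epsilon)$.

This settles $\kappa=1$. From now on let $k=\kappa-1\ge1$. Then $W_k>k^{1+a}/\epsilon$, and so $h_k\le C\log(3+n\epsilon)$.

*Step 2: the hard data sets.* Take $E,q,v$ from Lemma 7. Let $Q$ be an $n\times q$ matrix whose columns are an orthonormal basis of $E$. Set
$$R=\sqrt{\frac v{2k}},\qquad B=20\sqrt{v\log(4p)},\qquad \omega=\frac{\sqrt q\,R}{B},\qquad m=\Big\lfloor\frac{q^a}{24\epsilon}\Big\rfloor,\qquad c^2=\frac{m\omega}{R^2}.$$
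If $m=0$, then $k^a\le Ch_k^a$ and Step 1 suffices. So assume $m\ge1$. Since $q\le2k$, we have $\omega\le1/20$ and $m\le k^a/(12\epsilon)\le R^2$. In particular $0<c\le1$.

For $\xi\in\{\pm1\}^q$, put $\tilde\xi=\xi$ if $\|X^TQ\xi\|_\infty\le B$, and $\tilde\xi=0$ otherwise. If $\xi$ is uniform, Lemma 7(i) and Hoeffding's inequality give
$$\Pr(\tilde\xi\ne\xi)\le2p\,e^{-B^2/(16v)}\le1/20.$$

Given $\xi_1,\dots,\xi_m$, append to $cX$ the rows $X^TQ\tilde\xi_i/B$, each with outcome $1$. The resulting data set $D$ lies in $\mathcal C(X)$.

*Step 3: an accurate fit estimates the mean.* We have $4L_D(\theta)=\Psi(X\theta)$, where
$$\Psi(u)=c^2\|u\|^2+\sum_{i\le m}\big(1-\tilde\xi_i^TQ^Tu/B\big)^2.$$
Let $\zeta=m^{-1}\sum_i\tilde\xi_i$ and $G=(Bc)^{-2}\sum_i\tilde\xi_i\tilde\xi_i^T$. Since $m/(Bc^2)=R/\sqrt q$, we have $0\preceq G\preceq\omega I$, and the minimizer of $\Psi$ over $\mathbb R^n$ is
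$$u^*=(R/\sqrt q)\,Q(I+G)^{-1}\zeta .$$
It lies in $E$ and has norm at most $R$, so $u^*\in X\Theta$ by Lemma 7(ii). Consequently $4\mathcal E_D(\theta)\ge c^2\|X\theta-u^*\|^2$ for all $\theta\in\Theta$.

Let $f$ be the projection of $(\sqrt q/R)Q^TX\hat\theta$ onto $[-1,1]^q$. It is an $(\epsilon,\delta)$-DP function of the records $\xi_i$. Let $\bar\xi=m^{-1}\sum_i\xi_i$. The triangle inequality and $c^2R^2=m\omega$ give
$$\|f-\bar\xi\|\le2\sqrt{q\,\mathcal E_D(\hat\theta)/(m\omega)}+\omega\sqrt q+\|\zeta-\bar\xi\|.$$

Suppose that $\mathcal R\le m\omega/900$. For any prior under which each $\xi_i$ is marginally uniform, we then obtain
$$\mathbb E\|f-\bar\xi\|\le\sqrt q\,\Big(\frac1{15}+\frac1{20}+\frac1{20}\Big)=\frac{\sqrt q}{6}.\tag{8}$$
We show that this is impossible.

*Step 4: the case $\delta=0$.* Let all $\xi_i$ equal one uniform vector $\xi$. By (8), $\mathbb E\langle f,\xi\rangle\ge5q/6$. Let $f_0$ be the value of $f$ when no rows are appended; it is independent of $\xi$. Jensen's inequality, group privacy and Hoeffding's lemma give
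$$e^{5q/6}\le\mathbb Ee^{\langle f,\xi\rangle}\le e^{m\epsilon}\,\mathbb Ee^{\langle f_0,\xi\rangle}\le e^{m\epsilon+q/2}.$$
This contradicts $m\epsilon\le q/24$.

*Step 5: the case $\delta>0$.* Draw $\mu$ uniformly from $[-1,1]^q$. Given $\mu$, draw all the signs $\xi_{ij}$ independently with means $\mu_j$. Then $\mathbb E\langle\bar\xi,\mu\rangle=q/3$, so (8) gives $\mathbb E\langle f,\mu\rangle\ge q/6$.

Differentiating the likelihood gives
$$\mathbb E\Big[f_j\sum_i(\xi_{ij}-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\partial_{\mu_j}\mathbb E[f_j\mid\mu].$$
Put $Y_i=\langle f,\xi_i-\mu\rangle$. Integrating by parts in $\mu_j$ and summing over $j$ yields
$$\sum_i\mathbb EY_i=2\,\mathbb E\langle f,\mu\rangle\ge q/3.\tag{9}$$

Define $Y_i'$ in the same way, with $f$ computed after deleting record $i$. Given $\mu$, that value of $f$ is independent of $\xi_i$. Hence $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\sqrt q$. Both variables are bounded in absolute value by $2q$. Applying DP to their positive and negative parts, conditionally on $\mu$ and the records, gives
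$$\mathbb EY_i\le e^\epsilon\,\mathbb E(Y_i')_+-e^{-\epsilon}\,\mathbb E(Y_i')_-+4q\delta\le\sinh(\epsilon)\sqrt q+4q\delta\le6\epsilon\sqrt q .$$
The last step uses $q\le n$ and $\delta\le\epsilon/\sqrt n$. Since $m\le\sqrt q/(24\epsilon)$, summing gives $\sum_i\mathbb EY_i\le q/4$. This contradicts (9).

*Conclusion.* We have shown $\mathcal R>m\omega/900$. Here
$$m\ge\frac{q^a}{48\epsilon},\qquad \omega=\frac{\sqrt{q/(2k)}}{20\sqrt{\log(4p)}},\qquad q\ge\frac{k}{6h_k},\qquad k\ge\frac\kappa2 .$$
Substituting these gives the stated bound. ∎

## S.8 Proof of Proposition 9

By the definition of $k(\sigma)$, we have $W_k>k\sigma$. Take $E,q,v$ from Lemma 7 and put $R^2=v/(2k)$, so that $R^2\ge\sigma/12$. For a unit vector $u\in E$, use the outcomes $y=Ru$. Since $y\in X\Theta$, we have $\|y\|_\infty\le1$ and $\min_\Theta L_D=0$.

Suppose $\theta$ has support $S$ with $|S|\le s$, and $\mathcal E_D(\theta)\le\sigma/192$. Then $\|y-X\theta\|\le R/2$. So $u$ is within $1/2$ of the subspace $V_S=\Pi_E\operatorname{span}\{X_j:j\in S\}$, and $\|\Pi_{V_S}u\|\ge\sqrt3/2$. The unit sphere of $V_S$ has a $1/4$-net with at most $9^s$ points. One of these points $z$ must satisfy $\langle u,z\rangle\ge\frac34\cdot\frac{\sqrt3}2>\frac12$.

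Now draw $u$ uniformly from the unit sphere of $E$. For each unit vector $z\in E$, the spherical cap bound [3, Lemma 2.2] gives $\Pr(\langle u,z\rangle\ge1/2)\le e^{-q/8}$. At most $p^s$ supports need to be considered. So if $(9p)^s<e^{q/8}$, some $u$ admits no such $\theta$.

Take $s$ to be the largest integer strictly below $q/(8\log(9p))$. For the resulting $u$, every $\theta$ with $\mathcal E_D(\theta)\le\sigma/192$ has at least $q/(8\log(9p))\ge k/(48h_k\log(9p))$ nonzero entries. ∎
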